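\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}
\newcommand{\Vmax}{V^M}
\newcommand{\vbh}{\hat{\mathbf b}}
\newcommand{\vb}{\mathbf b}
\newcommand{\ind}{\mathbf 1}

\title{A short proof of the NormalHedge bound in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\section{Introduction}
This article gives a short proof of Freund's theorem on NormalHedge in
continuous time~\cite[Theorem~4]{Freund09}. The algorithm and its
discrete time analysis are due to Chaudhuri, Freund and
Hsu~\cite{CFH09}.

Think of an investor who keeps redistributing her wealth over $N$
instruments, at no cost and with no knowledge of the future. Her regret
to an instrument is the amount by which its gain exceeds hers.
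NormalHedge maintains a scale $c(t)$ for which no regret exceeds
$\sqrt{2c(t)(\ln N+1)}$. Freund's theorem says that this scale grows at
a rate of at most $6\Vmax(t)$, where $\Vmax(t)$ is the largest
volatility in the market.

The argument in~\cite{Freund09}, the only earlier one we know of,
assumes that $c(t)$ is differentiable. It expands the potential of each
instrument using three partial derivatives, and bounds $dc/dt$ by a
ratio of two sums. This leaves a constrained maximization in $N$
variables, whose solution is stated without proof.

We expand the regret in terms of the potential instead. If $\Phi$ is
the potential of an instrument with positive regret $R$, then
\[
R^2/2=c\ln\Phi .
\]
Applying It\^o's formula to $c\ln\Phi$ gives a single identity. It
shows that $c(t)$ has no noise term, so differentiability need not be
assumed. It also expresses the rate through the entropy-like sum
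$\sum_i\Phi^i\ln\Phi^i$, and the constant $6$ then comes from one
tangent line of $z\ln z$. The derivatives of the potential and the
maximization are not needed. A few more lines lower the constant to $4$.

\section{Hedging in continuous time}
The model is that of~\cite{Freund09}. Let $W_t$ be a standard Wiener
process in $\mathbb R^N$. The log-prices are It\^o processes
\[
dX^i_t=\hat a^i(t)\,dt+\vbh^i(t)\cdot dW_t,\qquad X^i_0=0,
\qquad i=1,\ldots,N.
\]
As usual, the coefficients are progressively measurable, and
$|\hat a^i|$ and $\|\vbh^i\|^2$ are almost surely integrable on bounded
intervals. The maximal volatility is $\Vmax(t)=\max_i\|\vbh^i(t)\|^2$.

A strategy is a progressively measurable probability vector
$(P^1_t,\ldots,P^N_t)$. Its gain is given by $G_0=0$ and
$dG_t=\sum_iP^i_t\,dX^i_t$, and its regrets are $R^i_t=X^i_t-G_t$.
Hence
\begin{equation}\label{eqn:orth}
\sum_iP^i_t\,dR^i_t=0 .
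\end{equation}
The coefficient of $dW_t$ in $dR^i_t$ is
$\vb^i(t)=\vbh^i(t)-\sum_kP^k_t\vbh^k(t)$. We write
$V^i(t)=\|\vb^i(t)\|^2$.

\begin{lemma}\label{lem:V}
For all $i$ and $t$, $V^i(t)\le4\Vmax(t)$.
\end{lemma}
\begin{proof}
$\vb^i(t)$ is the difference of two vectors of length at most
$\sqrt{\Vmax(t)}$.
\end{proof}

\section{NormalHedge}
Write $[x]_+=\max(x,0)$ and $Y^i_t=[R^i_t]_+^2/2$. When the vector
$Y_t$ is zero, NormalHedge uses $P^i_t=1/N$, and we set $c(t)=0$.
At all other times the scale $c(t)>0$, the potentials $\Phi^i_t\ge1$
and the weights are determined by
\begin{equation}\label{eqn:NH}
\Phi^i_t=\exp\left(\frac{Y^i_t}{c(t)}\right),\qquad
\sum_i\Phi^i_t=Ne,\qquad
P^i_t=\frac{[R^i_t]_+\Phi^i_t}{\sum_k[R^k_t]_+\Phi^k_t}.
\end{equation}
As in~\cite{Freund09}, we analyze any processes that satisfy these
conditions.

\begin{lemma}\label{lem:smooth}
There is a smooth function $C$ on the open set
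$\{y\in\mathbb R^N:\max_iy_i>0\}$ such that $c(t)=C(Y_t)$ whenever
$Y_t\ne0$. The process $c(t)$ is continuous.
\end{lemma}
\begin{proof}
For $y$ in this set, the convex function
$\lambda\mapsto\sum_ie^{\lambda y_i}$ equals $N$ at $0$ and tends to
infinity as $\lambda\to\infty$. It therefore equals $Ne$ at exactly one
$\lambda>0$, and has positive slope there. By the implicit function
theorem, $C(y)=1/\lambda$ is smooth. Some potential in~(\ref{eqn:NH})
is at least $e$, so $c(t)\le\max_iY^i_t$. This gives continuity also
where $Y_t=0$.
\end{proof}

\section{Analysis}
The following observation from~\cite{CFH09} explains the interest in
$c(t)$. It is not used in the proof of the main theorem.

\begin{lemma}\label{lem:regret}
The $k$th largest regret at time $t$ is at most
$\sqrt{2c(t)(\ln(N/k)+1)}$.
\end{lemma}
\begin{proof}
If this regret is $x>0$, then $k\,e^{x^2/(2c(t))}\le Ne$
by~(\ref{eqn:NH}).
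\end{proof}

We use It\^o's formula~\cite[Theorem~4.2.1]{Oksendal03} in its usual
local form, which is obtained by stopping on compact sets.

\begin{theorem}[It\^o]
Let $Z$ be an It\^o process that stays in an open set on which $g$ is
$C^2$. Then $g(Z)$ is an It\^o process, and
\[
dg(Z)=\sum_i\partial_ig(Z)\,dZ^i
+\frac12\sum_{i,j}\partial_i\partial_jg(Z)\,dZ^i\,dZ^j ,
\]
with the rules $dW^i\,dW^j=\delta_{ij}\,dt$ and $dW^i\,dt=dt\,dt=0$.
\end{theorem}

From here on we omit the time argument where possible. Although
$[x]_+^2/2$ is not $C^2$ at zero, it is standard that the formula
applies to it:
\begin{equation}\label{eqn:dY}
dY^i=[R^i]_+\,dR^i+\tfrac12\ind_{R^i>0}V^i\,dt,
\qquad\text{and so}\qquad (dY^i)^2=2Y^iV^i\,dt .
\end{equation}
To check this, apply it to $f_n(R^i)$, where $f_n(0)=f_n'(0)=0$ and
$f_n''(x)=\min(n[x]_+,1)$. Both integrals converge as $n\to\infty$,
since $f_n'(x)\to[x]_+$ uniformly and $f_n''(x)\uparrow\ind_{x>0}$.

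We can now prove the main theorem.

\begin{theorem}[Freund]\label{thm:main}
With probability one, $c(t)=\int_0^t\dot c(s)\,ds$ for all $t$, where
the rate $\dot c$ satisfies
\[
\forall t,\qquad 0\le\dot c(t)\le6\Vmax(t).
\]
\end{theorem}

\begin{proof}
Fix a rational time $r$ and work on the event $c(r)>0$, from time $r$
until the first time $T$ at which $c$ falls to $c(r)/2$. On this
interval $c$ and $\Phi^i$ are smooth functions of $Y$ by
Lemma~\ref{lem:smooth}, so they are It\^o processes.

Apply It\^o's formula to $Y^i=c\ln\Phi^i$ and multiply by $\Phi^i$:
\begin{equation}\label{eqn:key}
\Phi^i\,dY^i=\Phi^i\ln\Phi^i\,dc+c\,d\Phi^i+dc\,d\Phi^i
-\frac{c\,(d\Phi^i)^2}{2\Phi^i}.
\end{equation}
Sum over $i$. On the right, the two middle terms drop out because
$\sum_i\Phi^i$ is constant. On the left we use~(\ref{eqn:dY}), and
$\sum_i\Phi^i[R^i]_+\,dR^i=0$ by~(\ref{eqn:orth}) and~(\ref{eqn:NH}).
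With $H=\sum_i\Phi^i\ln\Phi^i>0$, what remains is
\[
H\,dc=\frac12\sum_i\ind_{R^i>0}V^i\Phi^i\,dt
+\sum_i\frac{c\,(d\Phi^i)^2}{2\Phi^i}.
\]
The right side is a multiple of $dt$, so $dc$ has no $dW$ term.
By~(\ref{eqn:key}), $c\,d\Phi^i$ then has the same $dW$ term as
$\Phi^i\,dY^i$. The $i$th term of the last sum therefore equals
$\Phi^i(dY^i)^2/(2c)=V^i\Phi^i\ln\Phi^i\,dt$. Thus $dc=\dot c\,dt$,
where
\begin{equation}\label{eqn:rate}
\dot c=\frac1H\sum_iV^i
\left(\tfrac12\ind_{R^i>0}\Phi^i+\Phi^i\ln\Phi^i\right)\ge0 .
\end{equation}
The convex function $z\ln z$ lies above its tangent $2z-e$ at $z=e$.
Hence $H\ge\sum_i(2\Phi^i-e)=Ne$, and Lemma~\ref{lem:V} gives
\[
\dot c\le4\Vmax\left(\frac{Ne}{2H}+1\right)\le6\Vmax .
\]

Since $c$ does not decrease before $T$, we have $T=\infty$. With
probability one this holds for all rational $r$ with $c(r)>0$ at once.
By continuity, $c$ is therefore zero up to and including the time
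$\tau=\inf\{t:c(t)>0\}$, and $c(t)-c(s)=\int_s^t\dot c$ for
$\tau<s<t$. Let $s\downarrow\tau$, and put $\dot c(t)=0$ for
$t\le\tau$.
\end{proof}

The rate $\dot c$ is the quantity written $dc/dt$ in~\cite{Freund09}.
It is the classical derivative at almost every $t$, and wherever
$\Vmax$ is continuous, $6\Vmax(t)$ bounds every limit of difference
quotients of $c$. Some such qualification is unavoidable for classical
derivatives, because changing the $\vbh^i$ at a single instant can
change $\Vmax$ there but does not change $c$.

The constant can be improved, because the bound of Lemma~\ref{lem:V}
is not tight on average over the portfolio.

\begin{theorem}\label{thm:four}
Theorem~\ref{thm:main} holds with $4$ in place of $6$.
\end{theorem}
\begin{proof}
We may assume $c>0$. Put $x_i=[R^i]_+/\sqrt c$, so that
$\Phi^i=e^{x_i^2/2}$, $2H=\sum_ix_i^2\Phi^i$ and
$P^i\propto x_i\Phi^i$. A variance is at most a second moment, so
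$\sum_iP^iV^i\le\sum_iP^i\|\vbh^i\|^2\le\Vmax$. Splitting
$1+x_i^2=(1-x_i)^2+2x_i$ in~(\ref{eqn:rate}), we get
\[
2H\dot c\le\sum_iV^i\Phi^i(1+x_i^2)
\le\Vmax\sum_i\Phi^i\left(4(1-x_i)^2+2x_i\right)
=\Vmax\Bigl(8H+4Ne-6\sum_ix_i\Phi^i\Bigr).
\]
Now $(2-x)e^{x^2/2}\le e$ for all $x\ge0$. This is clear for $x\ge2$,
and for $x\le2$ it follows from $2-x\le e^{1-x}$ and $x^2/2\le x$.
Summing over the $x_i$ gives $\sum_ix_i\Phi^i\ge Ne$, and so
$\dot c\le4\Vmax$.
\end{proof}

By Lemma~\ref{lem:regret}, with probability one the $k$th largest
regret is at most
\[
\sqrt{8\,(\ln(N/k)+1)\int_0^t\Vmax(s)\,ds}
\]
for all $k$ and $t$. Taking $k=\lfloor\epsilon N\rfloor\ge1$ bounds the
regret to the top $\epsilon$-quantile.

\section{References}
The two cancellations that we use, from the constant total potential
and from Equation~(\ref{eqn:orth}), are those of~\cite{CFH09}
and~\cite{Freund09}. Up to a factor of two and a change of variables,
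Equation~(\ref{eqn:rate}) is the expression for the rate
in~\cite{Freund09}. A reader comparing the two texts should note that
the calculation there drops two factors of two. Its Lemma~1 should read
$4\Vmax$ (take $P^1=1$ and $\vbh^2=-\vbh^1$), and its derivative of the
potential with respect to $c$ lacks a factor $1/2$. Restoring both
gives the stated constant $6$. The inequality $H\ge Ne$ is the familiar
fact that the uniform distribution has the largest entropy. We have not
seen the derivation through~(\ref{eqn:key}), or
Theorem~\ref{thm:four}, elsewhere.

Later work in continuous time treats different algorithms. Harvey, Liaw
and Portella~\cite{HLP22} use potentials that depend explicitly on
time, and the factor $4$ of Lemma~\ref{lem:V} appears in their
analysis. Freund, Harvey, Portella, Qi and Wang~\cite{FHPQW26} keep the
total potential constant, but modify the potential so that it solves
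the backward heat equation. They derive the analogue
of~(\ref{eqn:rate}) informally, as a guide to their discrete time
results.

\renewcommand{\refname}{}
\end{document}
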